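# A Short Proof of the Fast Rate Bounds for Multi-Task Learning with Different Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the fast-rate PAC-Bayesian bounds of Zakerinia and Lampert (2025) for multi-task learning with training sets of unequal size. It covers the kl-style and the Catoni-style bounds, for both the task-centric and the sample-centric risk, with the original constants and for all sample sizes. The hard part of earlier proofs is the factor $2\sqrt m$, which they obtain from a binomial comparison theorem and Stirling's formula, or from the regret of universal portfolios. We obtain it from a fact of plane geometry: the line joining a fixed point of a disc to a uniformly random point of its boundary has a uniformly random direction.

## 1 Introduction

Multi-task learning (MTL) trains models for several tasks together, so that the data of one task can help the others. PAC-Bayesian bounds quantify this benefit through a prior that the tasks share (Pentina and Lampert, 2014). *Fast-rate* bounds, which become tighter when the training error is small, were first proved for tasks with equally many samples (Guan and Lu, 2022). Zakerinia and Lampert (2025) extended them to the *unbalanced* setting, where the sample sizes are arbitrary.

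Their argument quotes its hardest step from the literature. This step is the inequality

$$
\mathbb E\, e^{m\,\mathrm{kl}(\hat\mu|\mu)}\le 2\sqrt m \tag{1}
$$

for an average $\hat\mu$ of $m$ independent $[0,1]$-valued variables, where $\mu=\mathbb E\hat\mu$. **The existing routes to (1) first reduce to binary outcomes and then estimate expressions in factorials.** The usual route also treats $m\le 7$ by separate computation.

In this work, we avoid both stages. We average the elementary moment bound behind the Catoni-style inequality over a random point of a circle. The cost of this averaging is controlled by a single angle, and that angle is uniformly distributed whatever the data are.

In summary, we contribute **one elementary proof of all four unbalanced multi-task bounds, which imports no concentration, comparison or regret theorem**. Its new part is the geometric proof of Lemma 3.1. The other steps are standard, and we prove them in full as well.

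## 2 Background

**Multi-task learning.** There are $n$ tasks and a set of models $\mathcal F$. Task $i$ has a distribution $D_i$, a measurable loss $\ell_i$ with values in $[0,1]$, and a training set $S_i=(z_{i1},\dots,z_{im_i})$ of $m_i\ge1$ i.i.d. draws from $D_i$. The training sets are independent. The true and the empirical risk of a model $f$ are

$$
\mathcal R_i(f)=\mathbb E_{z\sim D_i}\,\ell_i(f,z),\qquad
\widehat{\mathcal R}_i(f)=\frac1{m_i}\sum_{j=1}^{m_i}\ell_i(f,z_{ij}).
$$

For a distribution $Q_i$ on $\mathcal F$, we write $\mathcal R_i(Q_i)$ and $\widehat{\mathcal R}_i(Q_i)$ for their means under $f\sim Q_i$. The *task-centric* view weights all tasks equally. The *sample-centric* view weights all $M=\sum_i m_i$ samples equally, which gives

$$
\mathcal R^{\mathrm S}=\sum_{i=1}^n\frac{m_i}{M}\mathcal R_i(Q_i),\qquad
\widehat{\mathcal R}^{\mathrm S}=\sum_{i=1}^n\frac{m_i}{M}\widehat{\mathcal R}_i(Q_i).
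$$

**PAC-Bayesian bounds.** Fast-rate bounds compare an empirical risk $q$ with a true risk $p$ through one of the functions

$$
\mathrm{kl}(q|p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p},\qquad
\phi_t(q,p)=tq-\log(1-p+pe^t),\quad t\in\mathbb R .
$$

The first gives *kl-style* bounds (Seeger, 2002; Maurer, 2004), and the second gives *Catoni-style* bounds (Catoni, 2007). We use the conventions $0\log(0/a)=0$ for $a\ge0$ and $a\log(a/0)=\infty$ for $a>0$.

**PAC-Bayesian multi-task learning.** A *hyper-prior* $\mathcal P$ is a data-independent distribution over priors on $\mathcal F$. Let $\mathfrak P$ be the law of $(P,f_1,\dots,f_n)$ when $P\sim\mathcal P$ and the $f_i$ are then drawn independently from $P$. A hyper-posterior $\mathcal Q$ and posteriors $Q_1,\dots,Q_n$ define a second law on such tuples, $\mathfrak Q=\mathcal Q\times Q_1\times\dots\times Q_n$.

We allow $\mathfrak Q$ to be *any* distribution on these tuples, and we let $Q_i$ denote the marginal law of $f_i$. This includes the product above, as well as posteriors that depend on the sampled prior $P$.

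## 3 Unbalanced multi-task learning

We begin with what the known proofs of (1) require, then state the lemma that replaces them, and then state the generalization bounds. Appendix A contains the complete proofs.

### 3.1 Existing proofs pass through binary outcomes

**The binomial route.** Zakerinia and Lampert (2025) combine a result of Berend and Tassa (2010, Proposition 3.2) with one of Maurer (2004, Theorem 1). Written out, this takes four steps.

1. A comparison theorem for convex functions replaces $m\hat\mu$ by a binomial variable. The sample-centric bound needs this theorem for summands with different means.
2. Stirling's formula, with an explicit remainder, bounds the terms of the resulting sum $\sum_k\binom mk(k/m)^k(1-k/m)^{m-k}$.
3. A comparison of a Riemann sum with a singular integral bounds the total by $e^{1/(12m)}\sqrt{\pi m/2}+2$.
4. This is at most $2\sqrt m$ only for $m\ge8$, so the other cases are checked by computation (Germain et al., 2015, Lemma 19).

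Recent works continue to rely on this route (Frey et al., 2026; Li and Long, 2026).

**The betting route.** The work closest to ours is that of Jang et al. (2023), who build on Orabona and Jun (2021). They bound $e^{m\,\mathrm{kl}(\hat\mu|\mu)}$ by the wealth of the best constant betting strategy, and they compare that wealth with a mixture of strategies. The comparison is the regret theorem for universal portfolios of Cover and Ordentlich (1996). That theorem rests on a reduction to binary sequences and a worst-case analysis of the Krichevsky–Trofimov mixture on them. The resulting bounds are stated for observations with a common mean.

### 3.2 A geometric lemma

We keep the idea of mixing, but analyze the mixture directly at every real value of the empirical risk.

**Lemma 3.1.** *Let $\theta=(1+\cos u)/2$, where $u$ is uniform on $[0,2\pi)$. For every $q\in[0,1]$ and every integer $m\ge1$,*

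$$
\mathbb E_\theta\, e^{-m\,\mathrm{kl}(q|\theta)}\;\ge\;\frac1\pi\int_0^\pi\sin^{2m}\omega\,d\omega\;\ge\;\frac1{2\sqrt m}. \tag{2}
$$

**Discussion.** The variable $\theta$ is the first coordinate of a uniform point on the circle with diameter $[0,1]$. Let $\omega$ be the inclination of the line from $(q,0)$ to this point. The AM–GM inequality gives $e^{-\mathrm{kl}(q|\theta)}\ge\sin^2\omega$, and $\omega$ is uniform for every $q$. There is therefore no worst case over $q$ to locate. Since $mq$ need not be an integer, there is also no need to make the losses binary.

For integer $mq$, inequality (2) is the classical guarantee for the mixture of Krichevsky and Trofimov (1981); see Willems et al. (1995). Orabona and Pál (2016) study that mixture at real arguments by means of Gamma functions. Our two ingredients are also classical: they are the bound $\mathrm{KL}\le\log(1+\chi^2)$ and the theorem on the angle between intersecting chords. Our contribution is to combine them into a proof of (2), which we have not seen elsewhere.

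### 3.3 Task-centric generalization bounds

The following is the main result of Zakerinia and Lampert (2025, Theorem 3.2).

**Theorem 3.2.** *Fix a hyper-prior $\mathcal P$ and $\delta>0$. With probability at least $1-\delta$ over $S_1,\dots,S_n$, every $\mathfrak Q$ satisfies*

$$
\sum_{i=1}^n m_i\,\mathrm{kl}\big(\widehat{\mathcal R}_i(Q_i)\,\big|\,\mathcal R_i(Q_i)\big)
\le \mathrm{KL}(\mathfrak Q\|\mathfrak P)+\log\frac1\delta+\sum_{i=1}^n\log(2\sqrt{m_i}). \tag{3}
$$

*Fix in addition $\lambda_1,\dots,\lambda_n>0$. With probability at least $1-\delta$, every $\mathfrak Q$ satisfies*

$$
-\sum_{i=1}^n m_i\log\Big(1-\mathcal R_i(Q_i)+\mathcal R_i(Q_i)e^{-\frac{\lambda_i}{nm_i}}\Big)
\le\frac1n\sum_{i=1}^n\lambda_i\widehat{\mathcal R}_i(Q_i)+\mathrm{KL}(\mathfrak Q\|\mathfrak P)+\log\frac1\delta. \tag{4}
$$

**Discussion.** In our proof, both inequalities come from the single estimate $\mathbb E\,e^{m\phi_t(\hat\mu,\mu)}\le1$. Fixing $t$ for each task gives (4). Drawing $t$ at random by means of Lemma 3.1 gives (3). The term $\log(2\sqrt{m_i})$ is thus the price of not choosing the parameter of task $i$ in advance.

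### 3.4 Sample-centric generalization bounds

The same argument gives the companion result (Zakerinia and Lampert, 2025, Theorem 3.3).

**Theorem 3.3.** *Fix a hyper-prior $\mathcal P$ and $\delta>0$. With probability at least $1-\delta$ over $S_1,\dots,S_n$, every $\mathfrak Q$ satisfies*

$$
\mathrm{kl}\big(\widehat{\mathcal R}^{\mathrm S}\,\big|\,\mathcal R^{\mathrm S}\big)\le\frac{\mathrm{KL}(\mathfrak Q\|\mathfrak P)+\log\frac{2\sqrt M}{\delta}}{M}. \tag{5}
$$

*Fix in addition $\lambda>0$. With probability at least $1-\delta$, every $\mathfrak Q$ satisfies*

$$
-\frac M\lambda\log\Big(1-\mathcal R^{\mathrm S}+\mathcal R^{\mathrm S}e^{-\lambda/M}\Big)\le\widehat{\mathcal R}^{\mathrm S}+\frac{\mathrm{KL}(\mathfrak Q\|\mathfrak P)+\log\frac1\delta}{\lambda}. \tag{6}
$$

**Discussion.** Here losses with different means are pooled. We only take expectations of exponentials that are linear in the losses, so AM–GM handles the different means. A comparison theorem for general convex functions is not needed.

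## 4 Conclusion

We derived the fast-rate bounds for unbalanced MTL from one exponential moment bound, one average over a circle, and a change of measure. The proof uses no binomial comparison, Stirling estimate, Gamma function or numerical case check.

Our aim was to simplify the proof, and the longer routes do give information beyond the theorems above. Maurer's estimate is asymptotic to $\sqrt{\pi m/2}$, whereas the integral in (2) yields a factor asymptotic to $\sqrt{\pi m}$. The betting route also gives bounds that are uniform in time and adapt to the variance. We have not re-derived the extensions to meta-learning.

## A Proofs

Citations in this appendix only give credit. No cited result is assumed.

### A.1 Auxiliary lemmas

**Proof of Lemma 3.1.** Let $Z=(\theta,h)=\frac12(1+\cos u,\sin u)$, so that $h^2=\theta(1-\theta)$ and almost surely $h\neq0$. Let $\omega\in(0,\pi)$ be the inclination of the line through $(q,0)$ and $Z$. By the weighted AM–GM inequality, with $0^0=1$,

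$$
e^{\mathrm{kl}(q|\theta)}
=\Big(\frac q\theta\Big)^{q}\Big(\frac{1-q}{1-\theta}\Big)^{1-q}
\le\frac{q^2}{\theta}+\frac{(1-q)^2}{1-\theta}
=\frac{h^2+(\theta-q)^2}{h^2}
=\frac1{\sin^2\omega}. \tag{7}
$$

To see that $\omega$ is uniform, fix $\alpha\in(0,\pi)$. The line through $(q,0)$ with inclination $\alpha$ meets the circle where $\sin(u-\alpha)=(1-2q)\sin\alpha$. The solutions are $u=\alpha+\beta$ and $u=\pi+\alpha-\beta$, where

$$
\beta=\arcsin\big((1-2q)\sin\alpha\big),\qquad |\beta|\le\min(\alpha,\pi-\alpha).
$$

The event $\omega\le\alpha$ consists of the two arcs that run counterclockwise from the horizontal axis to this line, namely $0<u\le\alpha+\beta$ and $\pi<u\le\pi+\alpha-\beta$. Their angles add up to $2\alpha$, so $\Pr(\omega\le\alpha)=\alpha/\pi$. Together with (7), this proves the first inequality in (2).

For the second, let $W_m=\frac1\pi\int_0^\pi\sin^{2m}\omega\,d\omega$ be Wallis's integral. Then $W_1=\frac12$, and for $m\geq2$ integration by parts gives

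$$
W_m=\Big(1-\frac1{2m}\Big)W_{m-1}\ge\sqrt{1-\frac1m}\;W_{m-1}.
$$

Hence $\sqrt m\,W_m$ is nondecreasing, and so it is at least $\frac12$. ∎

Next we record a standard identity. For $p,\theta\in(0,1)$, define $t$ by $e^t=\frac{\theta(1-p)}{p(1-\theta)}$. Then $1-p+pe^t=\frac{1-p}{1-\theta}$, so for all $q\in[0,1]$,

$$
\phi_t(q,p)=q\log\frac\theta p+(1-q)\log\frac{1-\theta}{1-p}=\mathrm{kl}(q|p)-\mathrm{kl}(q|\theta). \tag{8}
$$

As $\theta$ ranges over $(0,1)$, $t$ ranges over $\mathbb R$, and therefore $\mathrm{kl}(q|p)=\sup_t\phi_t(q,p)$. This also holds for $p\in\{0,1\}$, where $\phi_t(q,p)=t(q-p)$. Each $\phi_t$ is continuous and jointly convex, so $\mathrm{kl}$ is lower semicontinuous and jointly convex.

Part (a) of the next lemma is due to Hoeffding (1963). We pass to part (b), which is (1), by the method of mixtures (Robbins, 1970). Jonsson et al. (2020) use (8) in the same way for categorical data.

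**Lemma A.1.** *Let $X_1,\dots,X_m$ be independent random variables in $[0,1]$, with average $\hat\mu$ and $\mu=\mathbb E\hat\mu$. Then*

$$
\text{(a)}\quad \mathbb E\,e^{m\phi_t(\hat\mu,\mu)}\le1\ \text{ for all }t\in\mathbb R,
\qquad\qquad
\text{(b)}\quad \mathbb E\,e^{m\,\mathrm{kl}(\hat\mu|\mu)}\le2\sqrt m .
$$

*Proof.* (a) Let $\mu_j=\mathbb EX_j$. By convexity, $e^{tx}\le1-x+xe^t$ on $[0,1]$. Independence and AM–GM then give

$$
\mathbb E\,e^{tm\hat\mu}\le\prod_{j=1}^m(1-\mu_j+\mu_je^t)\le(1-\mu+\mu e^t)^m .
$$

(b) If $\mu\in\{0,1\}$, then $\hat\mu=\mu$ almost surely and the expectation is $1$. Otherwise, draw $\theta$ as in Lemma 3.1, independently of the $X_j$. Let $t(\theta)$ be the parameter in (8) for $p=\mu$, which does not depend on the $X_j$. Lemma 3.1 at $q=\hat\mu$, identity (8), Tonelli's theorem and part (a) give

$$
\frac{\mathbb E_X\,e^{m\,\mathrm{kl}(\hat\mu|\mu)}}{2\sqrt m}
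\le\mathbb E_X\,\mathbb E_\theta\,e^{m\,\mathrm{kl}(\hat\mu|\mu)-m\,\mathrm{kl}(\hat\mu|\theta)}
=\mathbb E_\theta\,\mathbb E_X\,e^{m\phi_{t(\theta)}(\hat\mu,\mu)}\le1. \qquad ∎
$$

The last lemma is the usual change of measure, in the form for convex functions due to Germain et al. (2009). For $\mathbf f=(f_1,\dots,f_n)$, write $\mathcal R(\mathbf f)=(\mathcal R_i(f_i))_{i=1}^n$. Its mean under $\mathfrak Q$ is $\mathcal R(\mathfrak Q)=(\mathcal R_i(Q_i))_{i=1}^n$. Define the vectors $\widehat{\mathcal R}(\mathbf f)$ and $\widehat{\mathcal R}(\mathfrak Q)$ in the same way.

**Lemma A.2.** *Let $\Delta:[0,1]^n\times[0,1]^n\to(-\infty,\infty]$ be convex, lower semicontinuous and bounded below. Suppose that $\mathbb E_{S_1,\dots,S_n}e^{\Delta(\widehat{\mathcal R}(\mathbf f),\mathcal R(\mathbf f))}\le C$ for every $\mathbf f\in\mathcal F^n$. Then, with probability at least $1-\delta$, every $\mathfrak Q$ satisfies*

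$$
\Delta\big(\widehat{\mathcal R}(\mathfrak Q),\mathcal R(\mathfrak Q)\big)\le\mathrm{KL}(\mathfrak Q\|\mathfrak P)+\log\frac C\delta .
$$

*Proof.* Put $G=\Delta(\widehat{\mathcal R}(\mathbf f),\mathcal R(\mathbf f))$. Since $\mathfrak P$ is data-independent, Tonelli's theorem and Markov's inequality show that $\mathbb E_{\mathfrak P}\,e^G\le C/\delta$ with probability at least $1-\delta$.

On this event, take any $\mathfrak Q$. If $\mathrm{KL}(\mathfrak Q\|\mathfrak P)=\infty$, there is nothing to prove. Otherwise let $r=d\mathfrak Q/d\mathfrak P$. Jensen's inequality, applied twice, gives

$$
\Delta\big(\widehat{\mathcal R}(\mathfrak Q),\mathcal R(\mathfrak Q)\big)-\mathrm{KL}(\mathfrak Q\|\mathfrak P)
\le\mathbb E_{\mathfrak Q}[G-\log r]
\le\log\mathbb E_{\mathfrak Q}\frac{e^G}{r}
\le\log\mathbb E_{\mathfrak P}\,e^G
\le\log\frac C\delta. \qquad ∎
$$

### A.2 Task-centric bounds

**Proof of Theorem 3.2.** For fixed $\mathbf f$, the empirical risks $\widehat{\mathcal R}_i(f_i)$ are independent. Exponential moments therefore factor over the tasks, and Lemma A.1 bounds each factor.

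By Lemma A.1(b), we may apply Lemma A.2 with

$$
\Delta(\mathbf q,\mathbf p)=\sum_{i=1}^n m_i\,\mathrm{kl}(q_i|p_i),\qquad C=\prod_{i=1}^n2\sqrt{m_i}.
$$

This gives (3). By Lemma A.1(a) with $t_i=-\lambda_i/(nm_i)$, we may also apply it with $C=1$ and

$$
\Delta(\mathbf q,\mathbf p)=\sum_{i=1}^n m_i\,\phi_{t_i}(q_i,p_i)
=-\frac1n\sum_{i=1}^n\lambda_iq_i-\sum_{i=1}^n m_i\log\Big(1-p_i+p_ie^{-\frac{\lambda_i}{nm_i}}\Big).
$$

This gives (4). ∎

### A.3 Sample-centric bounds

**Proof of Theorem 3.3.** For fixed $\mathbf f$, apply Lemma A.1 to the $M$ independent losses $\ell_i(f_i,z_{ij})$. Write $\bar q=\sum_i\frac{m_i}{M}q_i$ and $\bar p=\sum_i\frac{m_i}{M}p_i$. Lemma A.2 with $\Delta=M\,\mathrm{kl}(\bar q|\bar p)$ and $C=2\sqrt M$ gives (5) after division by $M$. With $\Delta=M\phi_{-\lambda/M}(\bar q,\bar p)$ and $C=1$, it gives (6) after division by $\lambda$. ∎
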